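# Selecting a shape without global rigidity: non-reciprocal gains in distance-based formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid graph can have exponentially many non-congruent realizations of the same edge lengths. We ask whether constant gains in the standard distance-based controller can make the intended realization the only locally exponentially stable one. The gains may have either sign and may differ at the two ends of an edge. We show that such gains exist for every infinitesimally rigid target in dimensions two and three, and for every generic target on a rigid graph in every dimension $d\ge2$. For a generic target with $n$ agents, all other realizations can be made linearly unstable using unequal gains on at most $n$ edges. In the plane the remaining edges can instead be sensed in one direction only, and some graphs require $n-5$ edges sensed in both directions. Negative gains cannot in general be avoided.

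## I. INTRODUCTION

In distance-based formation control, each agent moves so as to correct its distances to its neighbors. On a rigid graph, the gradient law of [2] locally stabilizes a generic target. It also stabilizes every other configuration with the same edge lengths, so the errors can vanish while the agents settle into the wrong shape.

There are two usual remedies. One is to add edges until the graph is globally rigid, which for non-complete graphs requires $(d+1)$-connectivity and redundant rigidity [3]. The other is to add error terms for signed areas, angles or volumes [4], [5]. Both change the constraints so that the unwanted configurations no longer satisfy them.

The edge-space framework of Theran, Zelazo, Dewar and Schulze [1] suggests another possibility. There, local stability is decided by an edge operator that depends on the configuration and not only on its edge lengths. Under directed sensing, it can be stable at one target and unstable at another. Belabbas had earlier found a four-agent directed formation in which one realization of the edge lengths is stable and another is not [6, Fig. 2]. This dependence is normally treated as an obstacle, and gains are designed to overcome it at one given target [1], [7], [8]. We ask whether it can be put to use:

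> *Can constant gains make the target the only stable realization of its edge lengths, on a graph that is merely rigid?*

We have not found this question in the literature. We answer it affirmatively for all infinitesimally rigid targets in dimensions two and three, and for generic targets in all dimensions $d\ge2$. No edge or error term is added, and every realization remains an equilibrium. The difficulty is that there are only two gains per edge, while exponentially many realizations may have to be destabilized. We give two constructions, each of which handles all of them at once.

The first assigns signed masses to the agents. Stability then constrains the signature of the formation's kinetic energy as a rigid body, and masses close to an affine dependency of the target give it a signature that no competing realization has. This needs no genericity in dimensions two and three (Theorem III.1).

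The second uses the fact that the trace of the edge operator is the same at all realizations. It applies to generic targets and confines non-reciprocity to a spanning tree and at most one further edge. In the plane, all other edges can be oriented (Theorem IV.1). We also show that reciprocal gains, orientations and nonnegative gains are each insufficient in general (Theorem V.1).

As in [1], [7], [8], the gains are designed centrally from the target. We do not estimate the stability margin or prove global convergence. For generic targets we do show that, from almost every initial condition, the edge errors can tend to zero only at the correct shape (Theorem II.3).

*Notation.* The graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n\ge d+1$ vertices, $d\ge2$, and $N=dn-\binom{d+1}2$. The map $F$ lists the squared edge lengths, $R=\frac12\mathrm dF$ is the rigidity matrix, and $R_S$ consists of its rows indexed by $S\subseteq\mathcal E$. A framework is *infinitesimally rigid* if $\operatorname{rk}R(p)=N$. Its points then affinely span $\mathbb R^d$, and $\ker R(p)$ consists of the *trivial motions* $u_i=Ap_i+b$ with $A$ skew-symmetric. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$, and $\mathcal G$ is *$d$-rigid* if its generic frameworks are infinitesimally rigid. Congruences include reflections. The number of negative eigenvalues of a symmetric matrix or quadratic form is denoted $\operatorname{ind}$.

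## II. GAINS AND EQUIVALENT REALIZATIONS

### A. The weighted controller

Fix a target $p^*$ and put $m^*=F(p^*)$. Give each edge $e=ij$ a pair of real gains $w_e=(w_{ij},w_{ji})$, and consider

$$\dot p_i=\sum_{j:\,ij\in\mathcal E}w_{ij}\bigl(\|p_i-p_j\|^2-m^*_{ij}\bigr)(p_j-p_i).\tag{1}$$

An edge is *reciprocal* if $w_{ij}=w_{ji}$. It is *two-way* if both gains are nonzero, and *one-way* otherwise. When all edges are one-way, (1) is the weighted directed controller of [1, Sec. V]. Unequal two-way gains appear as an algebraic device in the proof of [1, Thm. IV.4].

Let $R_w$ be obtained from $R$ by multiplying the block of vertex $i$ in row $ij$ by $w_{ij}$. Then (1) reads $\dot p=R_w(p)^\top(m^*-F(p))$. This is a compatible controller in the sense of [1], with edge operator

$$Z_w(p)=2R(p)R_w(p)^\top .$$

Column $e$ of $Z_w$ is linear in $w_e$ and involves no other gains. A *realization* is a configuration $q$ with $F(q)=m^*$. At a realization, the entries of $Z_w(q)$ are

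$$Z_{ij,ij}=2(w_{ij}+w_{ji})m^*_{ij},\qquad Z_{ik,ij}=2w_{ij}\langle q_i-q_k,\,q_i-q_j\rangle\quad(k\ne j),\tag{2}$$

and entries indexed by disjoint edges vanish. We write $Z_S$ for the principal submatrix indexed by $S$. If all gains outside $S$ are zero, then $Z_w$ and $Z_S$ have the same nonzero eigenvalues.

### B. Selection

**Definition II.1 (Selection).** A realization $q$ is *stable* if $Z_w(q)$ has $N$ eigenvalues with positive real part, counted with multiplicity. It is *unstable* if $Z_w(q)$ has an eigenvalue with negative real part. The gains *select* $p^*$ if $p^*$ is stable and every stable realization is congruent to $p^*$. They *strictly select* $p^*$ if, in addition, every realization not congruent to $p^*$ is unstable.

This is the criterion for local exponential stability from [1, Thm. II.7]. Near an infinitesimally rigid $q$, the congruence classes form an $N$-manifold with $N$ independent squared lengths as coordinates. The flow descends to this manifold, with linearization $-Z_w(q)|_{\operatorname{im}R(q)}$. If $q$ is not infinitesimally rigid, the linearization of (1) vanishes on a nontrivial motion, which excludes uniform exponential decay to the class of $q$.

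There are finitely many classes of infinitesimally rigid realizations, because each is a union of connected components of the real algebraic set $F^{-1}(m^*)$. For generic targets we also use the following standard fact, proved in Appendix A.

**Lemma II.2.** *Let $\mathcal G$ be $d$-rigid, $p^*$ generic, and $q$ a realization. A congruence-invariant polynomial over $\mathbb Q$ that vanishes at $q$ vanishes identically. In particular, any $d+1$ points of $q$ are affinely independent, and the same sets of rows are independent in $R(q)$ and $R(p^*)$.*

Thus a generic target has finitely many classes of realizations, and strict selection is an open condition on the gains. It also yields a global counterpart of the local edge-to-node theorem [1, Thm. II.5].

**Theorem II.3 (Edge convergence determines the shape).** *Let $\mathcal G$ be $d$-rigid and let $w$ strictly select a generic target $p^*$. For almost every initial condition, if the solution of (1) exists for all $t\ge0$ and $F(p(t))\to m^*$, then $p(t)$ converges exponentially to a configuration congruent to $p^*$.*

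*Proof.* Since $\mathcal G$ is connected, such a solution is bounded modulo translations. Its limit set modulo congruence is connected and consists of classes of realizations, so it is a single class $[q]$. If $[q]=[p^*]$, apply [1, Thm. II.7].

Otherwise $q$ is unstable, and the class of $p(t)$ eventually lies in a local center-stable manifold of positive codimension [13]. The configurations over this manifold form a null set. So do their preimages under the time-$k$ maps, $k\in\mathbb N$, which are local diffeomorphisms. Take the union over $k$ and the finitely many classes $[q]$. ∎

## III. SELECTION BY SIGNED MASSES

Our first main result covers special targets, such as symmetric ones, as well as generic ones.

**Theorem III.1 (Selection of infinitesimally rigid targets).** *Let $(\mathcal G,p^*)$ be infinitesimally rigid in $\mathbb R^d$. Suppose that either*

*(a) $d\in\{2,3\}$; or*

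*(b) no nonzero polynomial of degree at most two vanishes at all the points $p_i^*$.*

*Then $p^*$ is selected by gains of the form $w_{ij}=c_{ij}/\rho_i$, with $c_{ij}=c_{ji}$ real and $\rho_i$ real and nonzero. If $p^*$ is generic, the selection is strict.*

We regard $\rho_i$ as the mass of agent $i$. For infinitesimally rigid $q$, define the *kinetic form* on the trivial motions of $q$ by

$$\kappa_{q,\rho}(u)=\sum_i\rho_i\|u_i\|^2 .$$

In the plane, its determinant in the standard basis is $(\sum_i\rho_i)\sum_{i<j}\rho_i\rho_j\|q_i-q_j\|^2$. This involves all pairwise distances, including those that no agent controls.

The proof uses two lemmas. The first relates the kinetic form to stability.

**Lemma III.2.** *Let $H$ be a set of $N$ edges with $\operatorname{rk}R_H(q)=N$. Put $M=\operatorname{diag}(\rho)\otimes I_d$ and $C=\operatorname{diag}(c_e)_{e\in H}$, and suppose that $M$, $C$ and $\kappa_{q,\rho}$ are nondegenerate. If $Z_H(q)$, with gains $w_{ij}=c_{ij}/\rho_i$, has no negative real eigenvalue, then*

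$$\operatorname{ind}\kappa_{q,\rho}=\operatorname{ind}M-\operatorname{ind}C .$$

*Proof.* We have $Z_H=2\Gamma C$, where $\Gamma=R_HM^{-1}R_H^\top$. The $M$-orthogonal complement of $\ker R_H$ is $\operatorname{im}M^{-1}R_H^\top$, on which the form $M$ has matrix $\Gamma$. Since $\kappa_{q,\rho}$ is nondegenerate, these two subspaces are complementary. Hence $\Gamma$ is invertible and $\operatorname{ind}M=\operatorname{ind}\kappa_{q,\rho}+\operatorname{ind}\Gamma$.

The symmetric matrix $\Gamma+tC^{-1}=(\Gamma C+tI)C^{-1}$ is invertible for every $t\ge0$. Its index is therefore constant, and letting $t\to\infty$ gives $\operatorname{ind}\Gamma=\operatorname{ind}C$. ∎

The right-hand side in Lemma III.2 does not depend on $q$. It thus suffices to give $p^*$ an index of its own. Write

$$\mathcal D(q)=\Bigl\{\rho\in\mathbb R^n:\ \sum_i\rho_i=0,\ \sum_i\rho_iq_i=0\Bigr\}$$

for the space of affine dependencies of $q$.

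**Lemma III.3.** *Under the hypotheses of Theorem III.1, let $\mathcal X$ be a finite set of infinitesimally rigid realizations, none congruent to $p^*$. There is $\rho^0\in\mathcal D(p^*)$ with*

$$\operatorname{ind}\kappa_{p^*,\rho^0}\le d-2,\qquad \operatorname{ind}\kappa_{q,\rho^0}\ge d-1\quad(q\in\mathcal X).$$

*Proof.* We first show that $\mathcal D(p^*)\not\subseteq\mathcal D(q)$ for $q\in\mathcal X$. Otherwise $q_i=Bp_i^*+b$ for some matrix $B$ and vector $b$. Equality of edge lengths then says that $u_i=(B^\top B-I)p_i^*$ lies in $\ker R(p^*)$. So the symmetric matrix $B^\top B-I$ is also skew-symmetric. It vanishes, which makes $q$ congruent to $p^*$, a contradiction.

Hence the $\rho^0\in\mathcal D(p^*)$ that lie in no $\mathcal D(q)$, $q\in\mathcal X$, are dense in $\mathcal D(p^*)$. Take one, fix $q\in\mathcal X$, and put $\pi=\sum_i\rho_i^0q_i\ne0$. On the trivial motion $u_i=Aq_i+b$,

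$$\kappa_{q,\rho^0}(u)=\sum_i\rho_i^0\|Aq_i\|^2+2\langle b,A\pi\rangle.\tag{3}$$

For $z\in\pi^\perp$, take $A=z\pi^\top-\pi z^\top$ and $b=-tz$. The last term of (3) becomes $-2t\|\pi\|^2\|z\|^2$, and the first does not depend on $t$. For large $t$, the form is therefore negative definite on a subspace of dimension $d-1$.

At $p^*$ the last term of (3) is absent, so the form depends only on $A$ and has rank at most $\binom d2$. Replacing $\rho^0$ by $-\rho^0$ if necessary, its index is at most $\lfloor\frac12\binom d2\rfloor$. This equals $d-2$ for $d\in\{2,3\}$.

In case (b), the zeroth, first and second moments of $\rho$ at $p^*$ can be prescribed freely. So $\Sigma=\sum_i\rho_i^0p_i^*p_i^{*\top}$ is positive definite on a nonempty open subset of $\mathcal D(p^*)$, and we take $\rho^0$ there. The form is $\operatorname{tr}(A\Sigma A^\top)$, which has index zero. ∎

We also use the Fisher–Fuller theorem [9], [10]: *if all leading principal minors of a real matrix $\Gamma$ are nonzero, there is a real diagonal $C$ such that all eigenvalues of $\Gamma C$ are positive.* Stabilization of formations through principal minors goes back to [7].

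*Proof of Theorem III.1.* Choose a set $H$ of $N$ edges whose rows are independent at $p^*$, and set all other gains to zero. A realization with $\operatorname{rk}R_H(q)<N$ is then not stable. Let $\mathcal X$ contain one representative of each remaining class other than $[p^*]$. This set is finite, so Lemma III.3 supplies $\rho^0$.

Put $\rho=\rho^0+\varepsilon\mathbf 1$. This adds $\varepsilon$ times a positive definite form to each kinetic form. For small $\varepsilon>0$, all masses are nonzero, and the kinetic forms at $p^*$ and on $\mathcal X$ are nondegenerate with unchanged indices.

The leading principal minors of $R_H(p^*)M^{-1}R_H(p^*)^\top$ are rational in $\varepsilon$ and positive for large $\varepsilon$. Avoiding finitely many values, we may take them to be nonzero. The Fisher–Fuller theorem now gives an invertible diagonal $C$ for which $p^*$ is stable.

By Lemma III.2 at $p^*$, we have $\operatorname{ind}M-\operatorname{ind}C\le d-2$. The conclusion of that lemma thus fails at each $q\in\mathcal X$, so $Z_H(q)$ has a negative eigenvalue. If $p^*$ is generic, Lemma II.2 shows that $\mathcal X$ represents every class other than $[p^*]$. ∎

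**Example III.4 (Removing a flip).** Let $\mathcal G$ be $K_4$ without the edge $34$, and place its vertices at $(-1,0)$, $(1,0)$, $(0,1)$, $(0,3)$. The other realization $q$ has vertex $3$ at $(0,-1)$. Take

$$\rho=\tfrac38(1,1,-3,1)+\tfrac18\mathbf 1,$$

with $c_{13}=c_{23}=-1$ and $c_e=1$ on the other edges. Then $w_{31}=w_{32}=1$, $w_{13}=w_{23}=-2$, and all other gains equal $2$. The characteristic polynomial of $\frac12Z_w(p^*)$ is

$$(z^2-22z+16)(z^3-70z^2+816z-576).$$

All its roots have positive real part, by the Routh–Hurwitz test. At $q$, the quadratic factor is replaced by $z^2-22z-32$, which has a negative root. So these gains strictly select the target. ◊

## IV. SELECTION ALONG A SPANNING TREE

The preceding construction may make all $N$ edges of $H$ non-reciprocal, and it makes all of them two-way. For generic targets, a different argument needs fewer such edges and works in every dimension $d\ge2$.

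**Theorem IV.1 (Selection of generic targets).** *Let $d\ge2$ and let $\mathcal G$ be $d$-rigid. There is a set $S$ of at most $n$ edges such that, for every generic target $p^*$:*

*(a) $p^*$ is strictly selected by real gains that are reciprocal outside $S$;*

*(b) if $d=2$, then $p^*$ is also strictly selected by real gains that are one-way outside $S$.*

### A. The minor polynomials

Let $H$ be the edge set of a minimally $d$-rigid spanning subgraph, and let $T$ be a breadth-first spanning tree of $H$. Put $S=T$ if $n$ is even. If $n$ is odd, let $S$ consist of $T$ and one more edge of $H$. In both cases $S$ is connected and $|S|$ is odd.

Fix a generic target $p^*$. For $J\subseteq H$ and a realization $q$, regard

$$\Delta_J(q;w)=\det Z_J(q)$$

as a polynomial in the gains, with $\Delta_\emptyset=1$. It is homogeneous of degree one in each pair $w_e$, $e\in J$. It is nonzero, because unit reciprocal gains give the Gram determinant of independent rows, up to a positive factor.

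**Lemma IV.2.** *If $J\subseteq H$ is nonempty and connected, then $\Delta_J(p^*;\cdot)$ is irreducible over $\mathbb R$.*

**Lemma IV.3.** *If $q$ is a realization and $\Delta_S(q;\cdot)$ is a scalar multiple of $\Delta_S(p^*;\cdot)$, then $q$ is congruent to $p^*$.*

The proofs are in Appendices B and C.

### B. Critical gains

Call gains on $J$ *critical* if two conditions hold:

- the eigenvalues of $Z_J(p^*)$ are simple and lie on the imaginary axis;
- the real parts of those with nonnegative imaginary part, viewed as functions of the gains, have linearly independent differentials.

The second condition allows us to move the whole spectrum into the right half-plane by an arbitrarily small change of gains.

**Lemma IV.4.** *There are critical gains $w$ on $S$ such that $\Delta_S(q;w)\ne0$ for every realization $q$ not congruent to $p^*$.*

**Lemma IV.5.** *If $d=2$, then $H$ has an orientation whose unit one-way gains satisfy $\Delta_J(p^*;w)\ne0$ for all $J\subseteq H$.*

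These are proved in Appendices D and E.

*Proof of Theorem IV.1.* Take the gains of Lemma IV.4, and let $q$ be a realization not congruent to $p^*$. By (2),

$$\operatorname{tr}Z_S(q)=\operatorname{tr}Z_S(p^*)=0 .$$

The matrix $Z_S(q)$ is real, invertible and of odd order, so it has a nonzero real eigenvalue. Since its trace is zero, it has an eigenvalue with negative real part.

This property persists under small changes of the gains, for all of the finitely many classes $[q]$ at once. By criticality, there is a nonempty open set $\Omega$ of gains on $S$ where it holds and where all eigenvalues of $Z_S(p^*)$ have positive real part.

It remains to add the edges $e\in H\setminus S$. For (a), put $\bar w_e=(1,1)$. For (b), let $\bar w_e$ be the unit one-way pair from Lemma IV.5. With these values, each $\Delta_J(p^*;\cdot)$ with $S\subseteq J\subseteq H$ is a nonzero polynomial in the gains on $S$. To see this, take those gains to be unit reciprocal in case (a), and as in Lemma IV.5 in case (b). Choose a point of $\Omega$ where none of these polynomials vanishes.

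Now add the edges one at a time, with gains $\pm\varepsilon_e\bar w_e$ and each $\varepsilon_e>0$ sufficiently small. The old eigenvalues move only slightly, at $p^*$ and at every $q$. At $p^*$, the new eigenvalue is real and has the sign of the new determinant. That determinant is nonzero, and we choose the sign of the gains to make it positive.

Finally, set the gains outside $H$ to zero. The resulting gains strictly select $p^*$. ∎

Since strict selection is open, the edges outside $H$ can also be given small nonzero gains of the required type.

## V. COMPARISON WITH RESTRICTED GAINS

We now show that the freedom allowed in (1) is needed. Let $\mathcal B_n$ consist of a complete graph on $d$ *hub* vertices and $n-d\ge2$ *outer* vertices, each joined to all hubs. It is minimally $d$-rigid, and a generic target has $2^{n-d-1}$ classes of realizations.

**Theorem V.1 (Obstructions to selection).**

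*(a) On a minimally $d$-rigid graph with a generic target, reciprocal gains make either all realizations stable or none.*

*(b) Gains that select a generic target on $\mathcal B_n$ have at least $n-d-\binom{d+1}2$ two-way edges.*

*(c) For $\mathcal B_4$ in the plane, there is a nonempty open set of targets whose generic members are not selected by any nonnegative gains.*

For $d=2$, the bound in (b) is $n-5$. So the number of two-way edges in Theorem IV.1(b) is optimal up to an additive constant, and no weighted orientation of $\mathcal B_6$ selects a generic target.

*Proof.* (a) Here $Z_w=2RR^\top C$ with $C$ diagonal, and $RR^\top\succ0$ at every realization. Thus $Z_w$ is similar to a matrix congruent to $C$. A realization is stable exactly when $C\succ0$.

(b) Since $p^*$ is stable, the rows of $R_w(p^*)$ are independent. Suppose that an outer vertex $x$ has $w_{ax}=0$ for every hub $a$. Then $Z_w$ is block triangular. One diagonal block is the Gram matrix of the edge vectors at $x$ times a fixed diagonal matrix, and the other does not involve $p_x^*$. Reflecting $p_x^*$ in the hyperplane of the hubs preserves both blocks. This gives a stable non-congruent realization, a contradiction.

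Hence every outer vertex that lies on no two-way edge has an edge whose row in $R_w$ is supported on the $d^2$ hub columns. The $\binom d2$ edges between hubs have such rows too. By independence, there are at most $d^2-\binom d2=\binom{d+1}2$ such outer vertices. Each of the others lies on its own two-way edge.

(c) Let $1,2$ be the hubs. Consider generic targets in which triangles $123$ and $124$ are nearly equilateral and lie on the same side of $12$. Let $q$ be the realization in which they lie on opposite sides. Write $\xi_{ij}$ for the unit vector from $q_i$ to $q_j$, and $\theta_{ef}$ for the angle between adjacent edges of $q$. Put $h_{12}=1$, and define the other $h_e$ by

$$\xi_{12}=h_{13}\xi_{13}+h_{14}\xi_{14},\qquad \xi_{21}=h_{23}\xi_{23}+h_{24}\xi_{24}.$$

All $h_e$ are close to $1$. For each edge $e$ and each endpoint $i$ of $e$,

$$\sum_{f\ni i,\ f\ne e}h_f\,|\cos\theta_{ef}|\le h_e.\tag{4}$$

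At an outer vertex this holds because the cosine is close to $\frac12$. At a hub it is an equality: take inner products of the defining relation with the three unit vectors, noting that two of the angles are acute and their sum is obtuse.

Conjugate $Z_w(q)$ by $\operatorname{diag}(h_e/\sqrt{m_e^*})$. For nonnegative gains, (2) and (4) show that the result has nonnegative diagonal and is weakly diagonally dominant by columns. By Gershgorin's theorem, each eigenvalue is zero or has positive real part.

In particular, $\det Z_o(q)\ge0$ for the unit gains of every orientation $o$. Expanding by columns gives $\det Z_w=\sum_ow^o\det Z_o$, where $w^o$ is the product of the gains used by $o$. If $p^*$ is stable, some $o$ has $w^o>0$ and $\det Z_o(p^*)\ne0$. By Lemma II.2, $\det Z_o(q)\ne0$. Hence $\det Z_w(q)>0$, and $q$ is stable as well. ∎

## VI. FURTHER DIRECTIONS

For $d\ge4$, our results leave open the non-generic targets that lie on a quadric. It would also be useful to know which graphs allow selection of every generic target by a weighted orientation, and how large the stability margin of bounded selecting gains can be.

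Selection concerns only configurations with zero edge error. Other attractors and unbounded solutions are not excluded, and we do not know when constant gains can rule these out too.

## REFERENCES

[1] L. Theran, D. Zelazo, S. Dewar, and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[2] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[3] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.

[4] B. D. O. Anderson, Z. Sun, T. Sugie, S. Azuma, and K. Sakurama, "Formation shape control with distance and area constraints," *IFAC J. Syst. Control*, vol. 1, 2017.

[5] S.-H. Kwon, Z. Sun, B. D. O. Anderson, and H.-S. Ahn, "Hybrid distance-angle rigidity theory with signed constraints and its applications to formation shape control," arXiv:1912.12952.

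[6] M.-A. Belabbas, "Singularities and global stability of decentralized formations in the plane," arXiv:1112.0253, 2011.

[7] C. Yu, B. D. O. Anderson, S. Dasgupta, and B. Fidan, "Control of minimally persistent formations in the plane," *SIAM J. Control Optim.*, vol. 48, 2009.

[8] T. H. Summers, C. Yu, S. Dasgupta, and B. D. O. Anderson, "Control of minimally persistent leader-remote-follower and coleader formations in the plane," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[9] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[10] C. S. Ballantine, "Stabilization by a diagonal matrix," *Proc. Amer. Math. Soc.*, vol. 25, 1970.

[11] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[12] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, vol. 113, 2015; arXiv:1403.3742.

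[13] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[14] J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den Driessche, "Spectrally arbitrary patterns," *Linear Algebra Appl.*, vol. 308, 2000.

[15] C. St. J. A. Nash-Williams, "Decomposition of finite graphs into forests," *J. London Math. Soc.*, vol. 39, 1964.

[16] W. Whiteley, "Some matroids from discrete applied geometry," *Contemp. Math.*, vol. 197, 1996.

## APPENDIX A. PROOF OF LEMMA II.2

Throughout the appendices we write $p=p^*$.

Every configuration is congruent to one with $q_k\in\mathbb R^{k-1}\times\{0\}$ for $1\le k\le d$. This normal form has $N$ free coordinates. The $N$ squared lengths of a minimally rigid spanning subgraph are algebraically independent at $p$, and they are polynomials over $\mathbb Q$ in the free coordinates of $q$. Those coordinates are therefore algebraically independent.

An invariant polynomial over $\mathbb Q$ that vanishes at $q$ thus vanishes on all normal forms, and hence everywhere. For the last assertions, apply this to squared simplex volumes and to $\det R_JR_J^\top$. ∎

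## APPENDIX B. PROOF OF LEMMA IV.2

Factors of a polynomial that is homogeneous in each pair $w_e$ are also homogeneous in each pair. A nontrivial factorization of $\Delta_J$ therefore splits $J$ into two nonempty parts, with each factor involving the gains of only one part. Since $J$ is connected, there are edges $e=ik$ and $f=ij$ in different parts.

Take positive masses $\rho$ and gains $w_{xy}=1/\rho_x$. Write $R=R_J(p)$ and $\Gamma=RM^{-1}R^\top$. For $g\in J$, let $\delta_g$ be the corresponding coordinate vector and put $u^g=M^{-1}R^\top\Gamma^{-1}\delta_g$. This vector minimizes $\sum_l\rho_l\|u_l\|^2$ subject to $Ru=\delta_g$.

Let $a,b\in\mathbb R^{dn}$ be supported at vertex $i$, with blocks $p_i-p_k$ and $p_i-p_j$. Multiply $w_{ik}$ by $1+s$ and $w_{ij}$ by $1+t$. Then $R_w=(R+s\delta_ea^\top+t\delta_fb^\top)M^{-1}$, and so

$$\Delta_J=\det(2\Gamma)\Bigl[(1+s\,a^\top u^e)(1+t\,b^\top u^f)-st\,(a^\top u^f)(b^\top u^e)\Bigr].$$

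The factorization makes this a function of $s$ times a function of $t$. Hence $(a^\top u^f)(b^\top u^e)=0$ for all positive $\rho$. Both factors are rational in $\rho$, so one vanishes identically. By symmetry, suppose it is $b^\top u^e$.

Put $\rho_k=1/\varepsilon$, $\rho_i=1$, and $\rho_l=\varepsilon$ for all other $l$. Let $z=(p_i-p_k)/\|p_i-p_k\|^2$. By adding a trivial motion to any solution of $Rv=\delta_e$, we obtain one with $v_k=0$ and $v_i=z$. Minimality gives

$$\varepsilon^{-1}\|u_k^e\|^2+\|u_i^e\|^2\le\|z\|^2+O(\varepsilon).$$

Together with $\langle u_i^e-u_k^e,p_i-p_k\rangle=1$, this forces $u_k^e\to0$ and $u_i^e\to z$ as $\varepsilon\to0$. Thus $b^\top u^e\to\langle p_i-p_j,z\rangle$, which is nonzero by genericity. This is a contradiction. ∎

## APPENDIX C. PROOF OF LEMMA IV.3

Let $L$ be the graph of all pairs whose distances agree in $p$ and $q$. It contains $H$, and we must show that it is complete.

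Since $p$ is generic, for every $\dot p\in\mathbb R^{dn}$ there is a derivation $\partial$ of the field $\mathbb R$ with $\partial p=\dot p$. We may apply it to any polynomial relation over $\mathbb Q$ between $p$ and $q$. This is an algebraic form of Connelly's method of transferring tangent information between equivalent frameworks [11]. Step 3 below is a version of the vertex-removal argument of Szabadka and Tanigawa; see [12, Lem. 4.1] and the remark following it.

*Step 1: the minor determines angles up to supplements.* Let $ik,ij\in S$ be distinct, and put $h(x)=\langle x_k-x_i,x_j-x_i\rangle$ for a configuration $x$. We claim that $h(q)=\pm h(p)$.

For $x\in\{p,q\}$ and positive $\rho$, let $P_x(\rho)$ be the determinant of $\sum_l\rho_l\|u_l\|^2$ on $\ker R_S(x)$, in a fixed basis. By Jacobi's complementary minor identity, $P_x$ is a positive constant times $\det M\,\det(R_SM^{-1}R_S^\top)$. Applying the hypothesis to the gains $w_{ab}=1/\rho_a$ shows that $P_p$ and $P_q$ are proportional.

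Put $\rho_k=1/\varepsilon$ and $\rho_l=\varepsilon$ for $l\notin\{i,j,k\}$. Choose a basis of $\ker R_S(x)$, in three groups, adapted to the nested subspaces on which $u_k=0$ and $u_k=u_i=u_j=0$. Multiply the three groups of rows of the Gram matrix by $\varepsilon$, $1$ and $1/\varepsilon$. The result has a block triangular limit as $\varepsilon\to0$. Hence the lowest-order coefficient of $P_x$ is a positive constant times the determinant of $\rho_i\|u_i\|^2+\rho_j\|u_j\|^2$ on

$$W_x=\{(u_i,u_j):u\in\ker R_S(x),\ u_k=0\}.$$

The three points are not collinear, by Lemma II.2. So $W_x$ contains the $(2d-3)$-dimensional space of infinitesimal rotations about $x_k$. It lies in the $(2d-2)$-dimensional space cut out by the two edge constraints, so it equals one of these two spaces.

In either case, the components normal to the plane of the triangle are free and contribute $(\rho_i\rho_j)^{d-2}$ to the determinant. Up to a constant, the components in that plane contribute, respectively,

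$$\rho_i\|x_i-x_k\|^2+\rho_j\|x_j-x_k\|^2\qquad\text{or}\qquad\rho_j(\rho_i+\rho_j\sin^2\theta),$$

where $\theta$ is the angle at $x_i$. For the second expression, use one basis vector with $u_i=0$ and one with $u_j$ parallel to $x_j-x_i$.

The degrees differ, so the same case occurs for $p$ and $q$. In the first case the distance $jk$ agrees, and in the second $\sin^2\theta$ agrees. This proves the claim.

*Step 2: supplements do not occur.* Suppose $h(q)=-h(p)$. Since $\mathrm dh$ vanishes on trivial motions, there are $\omega,\tilde\omega\in\mathbb R^H$ with $\mathrm dh_p=\omega^\top R_H(p)$ and $\mathrm dh_q=\tilde\omega^\top R_H(q)$. Applying derivations to $F(q)=F(p)$ and $h(q)=-h(p)$ gives $(\omega+\tilde\omega)^\top R_H(p)\dot p=0$ for every $\dot p$. Hence $\tilde\omega=-\omega$.

Let a $d\times d$ matrix $B$ act on configurations pointwise. Then

$$\mathrm dh_p(Bq)=\omega^\top R_H(p)(Bq)=\omega^\top R_H(q)(B^\top p)=-\mathrm dh_q(B^\top p)=-\mathrm dh_p(Bq),$$

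so $\mathrm dh_p(Bq)=0$. Choose $B$ with $B(q_k-q_i)=p_j-p_i$ and $B(q_j-q_i)=0$. Then $\mathrm dh_p(Bq)=\|p_j-p_i\|^2\ne0$, a contradiction.

Thus $h(q)=h(p)$. In other words, the ends of every two-edge path in $S$ are adjacent in $L$.

*Step 3: if the $H$-neighbors of $v$ form a clique in $L$, then so do its $L$-neighbors.* The vertex $v$ has at least $d$ neighbors in $H$, so we may assume that it has at least $d+1$ in $L$. Let $\partial p_v=\xi\in\mathbb R^d$ and $\partial p_l=0$ for $l\ne v$.

On $\mathcal V\setminus\{v\}$, the vector $\partial q$ is an infinitesimal motion of $(L-v,q)$. The $H$-neighbors of $v$ form a clique in general position, so on them it agrees with a trivial motion. Using that motion at $v$ extends it to an element of $\ker R_H(q)$, which is trivial. Therefore $\partial\|q_a-q_b\|^2=0$ for all $a,b\ne v$.

Take any $d+1$ neighbors of $v$ in $L$. Let $G^p$ and $G^q$ be the Gram matrices of the vectors from $v$ to these neighbors, and put $Y=G^p-G^q$. Then

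$$Y_{ab}=\tfrac12\bigl(\|q_a-q_b\|^2-\|p_a-p_b\|^2\bigr),$$

so $\partial Y=0$. Let $\lambda$ be the barycentric coordinates of $q_v$ with respect to these neighbors. From $G^q\lambda=0$ we get $\lambda^\top(\partial G^q)\lambda=0$, and hence

$$0=\lambda^\top(\partial G^p)\lambda=-2\Bigl\langle\xi,\ \sum_a\lambda_ap_a-p_v\Bigr\rangle .$$

Since $\xi$ is arbitrary, $\lambda$ also gives the barycentric coordinates of $p_v$. So $Y\lambda=0$, and applying $\partial$ gives $Y\,\partial\lambda=0$. As $\xi$ varies, $\partial\lambda$ runs over all vectors with coordinate sum zero. Together with $\lambda$, these span $\mathbb R^{d+1}$. Hence $Y=0$, and the chosen neighbors form a clique in $L$.

*Step 4: induction on depth.* Let $r$ be the root of $T$. Every edge of $H$ at $r$ lies in $T$. By Steps 2 and 3, $r$ and its $L$-neighbors form a clique $\mathcal K$, which contains all vertices of depth at most two.

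Suppose that $\mathcal K$ contains all vertices of depth at most $t+1$, where $t\ge1$. Let $y$ have depth $t+2$, and let $v$ be its grandparent. Since $T$ is breadth-first, all $H$-neighbors of $v$ lie in $\mathcal K$. Both $r$ and $y$ are $L$-neighbors of $v$, so Step 3 gives $y\in\mathcal K$. By induction $\mathcal K=\mathcal V$, and $q$ is congruent to $p$. ∎

## APPENDIX D. PROOF OF LEMMA IV.4

We combine the separation of scales in [9] with an implicit function argument like that of [14]. Write $\Delta_J$ for $\Delta_J(p;\cdot)$. Order $S$ as $e_1,\dots,e_{2r+1}$ so that each initial segment $S_k=\{e_1,\dots,e_k\}$ is connected.

*Step 1: choosing the ratios of the gains.* We begin with an observation. Let $\Delta=\alpha w_{ij}+\beta w_{ji}$ be irreducible, and let $\Phi=\alpha'w_{ij}+\beta'w_{ji}$ not be divisible by $\Delta$, where the coefficients are polynomials in the other gains. Then

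$$\alpha\beta'-\beta\alpha'\not\equiv0.\tag{5}$$

Otherwise $\alpha\Phi=\alpha'\Delta$ and $\beta\Phi=\beta'\Delta$. Then $\Delta$ would divide $\alpha$ and $\beta$, forcing both to vanish.

Let $\mathcal O$ be the set of gains $a$ on $S_{2r}$ with the following two properties.

(i) For $1\le k\le r$, with $J=S_{2k-2}$, $e=e_{2k-1}$ and $f=e_{2k}$,
$$\Delta_J\,\Delta_{J+e}\,\Delta_{J+f}\,\Delta_{J+e+f}<0 .$$

(ii) As a linear form in the gains of $e_{2r+1}$, $\Delta_S(p;a,\cdot)$ is nonzero. It is linearly independent of $\Delta_S(q;a,\cdot)$ for every realization $q$ not congruent to $p$.

The set $\mathcal O$ is open, and it is invariant under multiplying any pair of gains by a nonzero scalar.

To see that it is nonempty, choose the gains successively, keeping them algebraically independent over the field generated by the coefficients of these finitely many polynomials. At stage $k$, choose $w_f$ first. Then $\Delta_J\Delta_{J+f}\ne0$. By Lemma IV.2 and (5), $\Delta_{J+e}$ and $\Delta_{J+e+f}$ are independent linear forms in $w_e$. Their product takes each sign on an open set, so $w_e$ can be chosen to satisfy (i). After stage $r$, property (ii) follows from Lemmas IV.2 and IV.3 together with (5).

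*Step 2: adding a slow block.* Let $a_0$ be critical gains on a set $J$ of even size, possibly empty. Then $Z_J(p)$ is invertible, because its eigenvalues are simple and the nonzero ones come in conjugate pairs. Add one or two edges with gains $\varepsilon b$. The enlarged matrix has the form

$$\begin{pmatrix}P(a)&\varepsilon Q(b)\\U(a)&\varepsilon V(b)\end{pmatrix}.$$

Let $X(a,b)=V-UP^{-1}Q$. Suppose that the linear form $\operatorname{tr}X(a_0,\cdot)$ is nonzero and vanishes at $b_0$. If two edges are added, suppose also that $\det X(a_0,b_0)>0$. We claim that $(a,\varepsilon b)$ is critical for some $\varepsilon>0$ and some $(a,b)$ arbitrarily close to $(a_0,b_0)$.

The simple eigenvalues of $P(a_0)$ continue to eigenvalues $\lambda_l(a,b,\varepsilon)$ of the enlarged matrix. These are analytic, and they do not depend on $b$ when $\varepsilon=0$. The remaining eigenvalues are $\varepsilon\zeta$, where

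$$\det\begin{pmatrix}P-\varepsilon\zeta I&Q\\U&V-\zeta I\end{pmatrix}=0 .$$

At $\varepsilon=0$ this reads $\det(X-\zeta I)=0$, whose roots at $(a_0,b_0)$ are simple and lie on the imaginary axis. They too continue analytically.

Consider the map listing $\operatorname{Re}\lambda_l$ and $\operatorname{Re}\zeta$ for the branches with nonnegative imaginary part. It vanishes at $(a_0,b_0,0)$. Its Jacobian in $(a,b)$ there is block triangular, and both diagonal blocks are surjective by hypothesis. By the implicit function theorem, for small $\varepsilon>0$ the map has a zero near $(a_0,b_0)$ at which it is still a submersion. The eigenvalues $\varepsilon\zeta$ are then distinct from the $\lambda_l$. This proves the claim.

*Step 3: induction.* Suppose that a point of $\mathcal O$ is critical on $J=S_{2k-2}$. For the next two edges $e$ and $f$,

$$X_{ee}=\frac{\Delta_{J+e}}{\Delta_J},\qquad X_{ff}=\frac{\Delta_{J+f}}{\Delta_J},\qquad\det X=\frac{\Delta_{J+e+f}}{\Delta_J}.$$

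Rescale $w_e$ and $w_f$ so that the diagonal entries become $1$ and $-1$. The trace is then zero, it is a nonzero linear form in these gains, and the determinant is positive by (i). Step 2 gives a point that is critical on $S_{2k}$. This point lies in $\mathcal O$, by openness and invariance under rescaling.

After $r$ steps we have critical gains $a_0\in\mathcal O$ on $S_{2r}$. Choose a nonzero pair $b_0$ with $\Delta_S(p;a_0,b_0)=0$. By (ii), $\Delta_S(q;a_0,b_0)\ne0$ for each of the finitely many classes $[q]\ne[p]$. Apply Step 2 once more, with $X=\Delta_S/\Delta_{S_{2r}}$. It gives critical gains $(a,\varepsilon b)$ on $S$ with $(a,b)$ so close to $(a_0,b_0)$ that

$$\Delta_S(q;a,\varepsilon b)=\varepsilon\,\Delta_S(q;a,b)\ne0$$

for all these classes. ∎
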